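# Monotonic-Descent Critics: Sharp Variance Deflation in High-Probability State-wise Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

High-probability state-wise safety can be certified from the mean and variance of the largest cost in an episode, and both can be read from a learned critic. Since the critic's regression targets never increase along an episode, Absolute State-wise Constrained Policy Optimization (ASCPO) penalizes every increase of its predictions. However, the true value function does increase when bad news arrives, and the variance measures exactly such revisions.

We determine what the penalty does to the certificate. At the population optimum it never lowers the estimated mean, but it can deflate the estimated variance. For horizon $H$, penalty weight $w$ and advantage-estimation parameter $\beta$, the worst-case deflation factor is
$$\Theta\big(1+\min\{(1-\beta)H,\ ((1-\beta)Hw)^{2/3}\}\big)$$
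for a critic of the current state, and $\Theta(1+(1-\beta)\min\{H,\sqrt{Hw}\})$ for a critic of the history. With $w$ and $\beta$ fixed, a policy that is unsafe in one episode out of five can be certified at violation probability $O(H^{-2/3})$. An explicit multiplier of optimal order restores a valid certificate.

**Keywords:** State-wise Constraint, Monotonicity Penalty, Variance Estimation, Safe Reinforcement Learning

## 1 Introduction

State-wise safe reinforcement learning (RL) asks that the cost stay below a threshold at every step, so it constrains the maximum cost of an episode. State-wise Constrained Policy Optimization (SCPO) controls the expectation of this maximum by writing it as a sum of nonnegative increments (Zhao et al., 2024a). ASCPO adds a multiple of the variance to obtain a high-probability guarantee (Zhao et al., 2024b). Its variance terms are built from the value function of the increments and from squared advantages.

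That guarantee is stated for exact value functions. In the algorithm, the value function is fitted with the *monotonic-descent trick*. The increments still to come form a non-increasing sequence in every episode, so the loss charges the critic whenever its prediction rises. The authors report that this lowers costs during training.

A forecast of a non-increasing sequence need not be non-increasing, however. When a robot starts to skid toward a hazard, its expected remaining cost ought to rise. The penalty therefore biases the critic even with unlimited data and capacity. This paper asks: **how much of the safety certificate survives when it is computed from the penalized critic?**

Our contributions are as follows.

- The bias in the mean is always conservative. For a history-dependent critic, the fitted initial value is a coherent risk measure that tends to a Gittins index as the penalty grows (Proposition 1).
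- We determine the worst-case deflation of the variance up to an absolute constant, for all $H$, $w$ and $\beta$. The exponent of $Hw$ is $2/3$ for state-based critics and $1/2$ for history-dependent critics (Theorem 1).
- We give a corrected high-probability certificate, and show that for state-based critics the correction cannot be of smaller order (Theorem 2).

The upper bounds use only the nonnegativity of the increments. They therefore also apply to a monotonicity penalty on any nonnegative cost-to-go.

## 2 Related Work

**Variance from temporal differences.** The variance of a return satisfies a Bellman equation (Sobel, 1982). It can be learned through second moments (Tamar et al., 2016) or from squared temporal-difference errors (Sato et al., 2001; Sherstan et al., 2018). The closest analysis we know is that of Sherstan et al., who bound the effect of an inexact value function in terms of its assumed accuracy. We assume no accuracy and obtain a multiplicative bound from the optimality condition of the loss.

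**Penalties along trajectories.** One-sided penalties on successive differences appear in nearly-isotonic regression (Tibshirani et al., 2011) and in early activity detection (Ma et al., 2016). The squared version is an energy of the kind that defines the nonlinear Laplacian of a digraph (Yoshida, 2016). Thodoroff et al. (2018) study the bias caused by smoothing values along trajectories. Under a hard monotonicity constraint, formulas like the Gittins limit in Proposition 1 are classical (Barlow et al., 1972; Gittins, 1979; Bank and El Karoui, 2004). To our knowledge, the effect of such penalties on variance estimates has not been determined.

**Borrowed tools.** Proposition 4 uses a resolvent martingale decomposition in the manner of Kipnis and Varadhan (1986). Our main hard instance is built on the coin-turning process of Engländer and Volkov (2018).

## 3 Problem Formulation

### 3.1 Maximum State-wise Cost

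An episode has steps $t=0,\dots,H-1$, with $H\ge2$, and bounded costs $C_t=C(s_t,a_t,s_{t+1})\ge0$. As in SCPO, set
$$M_0=0,\qquad D_t=(C_t-M_t)_+,\qquad M_{t+1}=M_t+D_t .$$
The augmented state is $\hat s_t=(s_t,M_t)$, and the maximum state-wise cost is $\mathcal D=\sum_tD_t$. Fix a Markov policy on the augmented state, and let $\mathcal F_t$ be generated by $\hat s_0,a_0,\dots,\hat s_t$.

For random sequences, write $\langle f,g\rangle=\mathbb E\sum_{t=0}^{H-1}f_tg_t$ and $\|f\|^2=\langle f,f\rangle$. Write $\Delta f_t=f_{t+1}-f_t$, with $f_H=0$. The regression target, the value and the advantage are
$$Y_t=\sum_{r\ge t}D_r,\qquad V_t=\mathbb E[Y_t\mid\mathcal F_t],\qquad A_t=D_t+\Delta V_t .$$
The $A_t$ are martingale differences and $\mathcal D=V_0+\sum_tA_t$. This gives ASCPO's decomposition into MeanVariance and VarianceMean:
$$\operatorname{Var}\mathcal D=MV+VM,\qquad MV=\|A\|^2,\qquad VM=\operatorname{Var}V_0 .$$

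### 3.2 The Monotonic-Descent Critic

**Definition 1 (Critic classes).** A *critic* is a square-integrable sequence $y_0,\dots,y_{H-1}$ in which $y_t$ is $\mathcal G_t$-measurable. For *Markov* critics, $\mathcal G_t$ is generated by $\hat s_t$. For *recurrent* critics, $\mathcal G_t=\mathcal F_t$.

Both classes contain $V$. The population version of the monotonic-descent loss with weight $w>0$ is
$$\mathbb E\Big[\frac1H\sum_{t=0}^{H-1}(y_t-Y_t)^2+w\sum_{t=0}^{H-2}(y_{t+1}-y_t)_+^2\Big].\tag{1}$$
Define
$$\lambda=Hw,\qquad e=V-y,\qquad u_t=(\Delta y_t)_+\ \ (0\le t\le H-2),\qquad u_{-1}=u_{H-1}=0 .$$
Then $H$ times the loss equals $\|e\|^2+\lambda\|u\|^2$ plus a constant. This is differentiable and strongly convex, so each class has a unique minimizer, the *fitted critic*. It is characterized by
$$\langle e,\phi\rangle=\lambda\langle u,\Delta\phi\rangle\quad\text{for every }\phi\text{ in the class},\tag{2}$$
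or equivalently by
$$e_t=\lambda\,\mathbb E[u_{t-1}-u_t\mid\mathcal G_t]\qquad(0\le t<H).\tag{3}$$

**Remark 1.** Taking $\phi=y$ gives $\langle e,y\rangle=\lambda\|u\|^2$. So the fitted critic is exact if and only if $V_t$ is almost surely non-increasing.

### 3.3 The Plug-in Probability Bound

Fix $\beta\in[0,1)$ and put $q=1-\beta$. The temporal-difference errors and generalized advantage estimates (Schulman et al., 2016) are
$$\delta_t=D_t+\Delta y_t=A_t-\Delta e_t,\qquad \hat A_t=\sum_{r\ge t}\beta^{r-t}\delta_r .$$
The plug-in estimates are $\hat{\mathcal E}=\mathbb Ey_0$, $\widehat{VM}=\operatorname{Var}y_0$, and
$$\widehat{MV}=\mathbb E\Big[\hat A_0^2+(1-\beta^2)\sum_{t\ge1}\hat A_t^2\Big]=\mathbb E\sum_{r,t}\beta^{|r-t|}\delta_r\delta_t .\tag{4}$$
The second expression follows by summing a geometric series. The weights in (4) are the only weights on the $\hat A_t^2$ that always return $MV$ when $y=V$. For $\beta=0$, the estimate is the expected sum of squared temporal-difference errors.

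Cantelli's inequality states that $\Pr(X>\mathbb EX+a)\le v/(v+a^2)$ whenever $\operatorname{Var}X\le v$ and $a>0$. ASCPO uses it with $a=kv$, for a probability factor $k$. The danger in substituting estimates is that $v$ comes out too small.

**Definition 2 (Deflation factor).** Given $H$, $w$ and $\beta$, let $\kappa_{\rm M}$ be the supremum of $MV/\widehat{MV}$ for the fitted Markov critic, over all environments and policies with $MV>0$. Define $\kappa_{\rm R}$ in the same way for the fitted recurrent critic.

## 4 Safety Certificates under Monotonic Descent

### 4.1 Bounds for the Mean and the MeanVariance

Propositions 1–4 are proved in Appendix A, and Proposition 5 in Appendix B.

**Proposition 1 (Bound of the mean).**

(i) In either class, the fitted critic satisfies $y_0\ge V_0$ almost surely.

(ii) Suppose the state and action spaces are finite and the initial state is fixed. Each stopping time $1\le\tau\le H$ determines adapted weights $h^\tau_t\ge0$, which do not depend on the targets and satisfy $\mathbb E\sum_th^\tau_t=1$. The fitted recurrent critic satisfies
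$$y_0=\max_\tau\,\langle h^\tau,Y\rangle,\qquad \lim_{\lambda\to\infty}y_0=\max_\tau\frac{\mathbb E\sum_{t<\tau}Y_t}{\mathbb E\tau}.$$

A maximum of averages is monotone, translation-equivariant and sublinear. In case (ii), the trick thus replaces the expectation by a coherent risk measure of the target sequence.

The variance bound rests on three inequalities. The first says that a large critic error requires upward movement of the critic.

**Proposition 2 (Bound of the critic error).** In either class, the fitted critic satisfies
$$\|e\|^2\le\lambda\|u\|\big(\sqrt{MV}-\|u\|\big)\le\tfrac{\lambda}{4}MV .$$
The fitted recurrent critic also satisfies $\|e\|^2\le\sqrt\lambda\,MV$.

The second says that variance can be hidden only by a large critic error.

**Proposition 3 (Bound of the hidden variance).** Every critic, fitted or not, satisfies
$$MV\le\widehat{MV}+2\|e\|\sqrt{q\,\widehat{MV}}\qquad\text{and}\qquad MV\le(1+qH)\,\widehat{MV}.$$

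The third says that upward movement is visible in $\widehat{MV}$. This needs an argument when $\beta>0$, because a rise followed by a fall nearly cancels in $\hat A$.

**Proposition 4 (Bound of the ascent).** In either class, the fitted critic satisfies
$$\|u\|^2\le2\widehat{MV}+\frac{2\|e\|\sqrt{\widehat{MV}}}{\lambda\sqrt q}.$$

Two environments with a single action provide the matching lower bounds.

**Proposition 5 (Hard instances).**

(i) If $L$ is an integer with $1\le L\le\min\{H-1,\sqrt\lambda\}$, then $\kappa_{\rm R}\ge qL/16$.

(ii) If $T$ is an integer with $6\le T\le\min\{H,\lambda\}$, there is an environment in which $\mathcal D-15T$ is uniform on $\{0,\dots,T\}$, $VM\le1$ and $MV\ge T^2/12$. Its fitted Markov critic has $y_0=V_0$ and
$$\widehat{MV}\le\frac{3600\,T}{q}+\frac{8\,T^4}{\lambda^2}.$$

**Remark 2.** In (ii), the first term comes from the slow drift of the critic. The second comes from the attenuated jumps that the penalty still permits. The two balance at $qT\asymp(q\lambda)^{2/3}$.

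### 4.2 Sharp Deflation and the Corrected Certificate

Define
$$K_{\rm M}=\min\{1+qH,\ 3+5(q\lambda)^{2/3}\},\qquad K_{\rm R}=\min\{1+qH,\ 2+4q\sqrt\lambda\}.$$

**Theorem 1 (Sharp variance deflation).** There is an absolute constant $c_0>0$ such that, for all $H\ge2$, $w>0$ and $\beta\in[0,1)$,
$$c_0K_{\rm M}\le\kappa_{\rm M}\le K_{\rm M},\qquad c_0K_{\rm R}\le\kappa_{\rm R}\le K_{\rm R}.$$

*Proof.* **Upper bounds.** Proposition 3 gives the bound $1+qH$, and shows that $\widehat{MV}>0$ when $MV>0$. Rescaling the costs rescales the fitted critic, so assume $\widehat{MV}=1$. Put
$$\sigma=\sqrt{MV},\qquad F=\sqrt q\,\|e\|,\qquad U=\|u\|,\qquad\Lambda=q\lambda .$$
Propositions 2–4 give
$$\sigma^2\le1+2F,\qquad F^2\le\Lambda U\sigma,\qquad F^2\le\Lambda\sigma^2/4,\qquad U^2\le2+2F/\Lambda .$$

If $F\le1$, then $\sigma^2\le3$. Otherwise $\sigma^2\le3F$. The third inequality then gives $F\le3\Lambda/4$, and the fourth gives $U^2\le7/2$. Squaring the second yields $F^4\le\frac{21}2\Lambda^2F$. Hence
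$$\sigma^2\le1+2(21/2)^{1/3}\Lambda^{2/3}\le1+5\Lambda^{2/3}.$$

For the recurrent critic, put $x=q\sqrt\lambda$. Proposition 2 gives $F\le\sigma\sqrt x$, so $\sigma^2\le1+2\sigma\sqrt x$. Therefore $\sigma^2\le(\sqrt x+\sqrt{1+x})^2\le2+4x$.

**Lower bounds.** Put
$$\mu_{\rm M}=\min\{qH,\Lambda^{2/3}\},\qquad \mu_{\rm R}=q\min\{H,\sqrt\lambda\}.$$
In both cases $K\le3+5\mu$. If the only cost is an unpredictable coin toss at the last step, then $y=V$, so both deflation factors are at least $1$. It remains to treat $\mu\ge12$.

For the recurrent class, take $L=\lfloor\min\{H-1,\sqrt\lambda\}\rfloor$. Proposition 5(i) gives $\kappa_{\rm R}\ge\mu_{\rm R}/32$.

For the Markov class, take $T=\lfloor\min\{H,(\lambda^2/q)^{1/3}\}\rfloor$. Then $T\ge12$, $qT\ge\mu_{\rm M}/2$, and $T\le\lambda\Lambda^{-1/3}\le\lambda$. Since $T^3\le\lambda^2/q$, Proposition 5(ii) gives
$$\widehat{MV}\le3608\,T/q.\tag{5}$$
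Thus $\kappa_{\rm M}\ge qT/(12\cdot3608)$, which is at least a constant times $\mu_{\rm M}$. ∎

For a multiplier $K\ge1$, write $\hat{\mathcal V}_K=K\,\widehat{MV}+\widehat{VM}$. The uncorrected certificate uses $K=1$.

**Theorem 2 (High-probability state-wise safety).**

(i) Use the fitted Markov critic with $K=K_{\rm M}$, or the fitted recurrent critic with $K=K_{\rm R}$. Then for every $k>0$,
$$\Pr\big(\mathcal D>\hat{\mathcal E}+k\hat{\mathcal V}_K\big)\le\frac1{1+k^2\hat{\mathcal V}_K}.\tag{6}$$

(ii) If $\mu_{\rm M}\ge12$, there is an environment with the following property for the fitted Markov critic. For every $K\ge1$, some $k$ makes the left side of (6) at least $1/5$ and the right side at most $C_0K/\mu_{\rm M}$, where $C_0$ is an absolute constant.

*Proof.* (i) Let $\mathcal D'=y_0+\sum_tA_t$. By Proposition 1(i), $\mathcal D'\ge\mathcal D$. Its mean is $\hat{\mathcal E}$, and its variance is $MV+\widehat{VM}$, which is at most $\hat{\mathcal V}_K$ by Theorem 1. Apply Cantelli's inequality to $\mathcal D'$. If $\hat{\mathcal V}_K=0$, the claim is trivial.

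(ii) Use the environment of (5) and set $k=T/(4\hat{\mathcal V}_K)$. Since $\hat{\mathcal E}=\mathbb E\mathcal D$, the left side is the probability that a uniform element of $\{0,\dots,T\}$ exceeds $3T/4$. This is at least $T/(4(T+1))\ge1/5$. Since $\hat{\mathcal V}_K\le3609KT/q$, the right side is at most $16\hat{\mathcal V}_K/T^2=O(K/(qT))$. ∎

For fixed $w$ and $\beta$, $\mu_{\rm M}$ grows like $H^{2/3}$. Taking $K=1$ in (ii) gives the failure stated in the abstract.

## 5 Practical Implementation

**Choosing the weight.** Suppose the advantage window $1/q$ is much shorter than the episode. By Theorem 1, the worst-case deflation of a Markov critic stays bounded exactly when $w=O(1/(qH))$. A recurrent critic tolerates $w=O(1/(q^2H))$. In both cases the weight must shrink with the horizon, because (1) averages the regression term but sums the penalty.

**Effect on the policy update.** The same scales control the linear surrogate for the expected cost.

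**Proposition 6 (Bound of the surrogate bias).** Let $\rho_t=\pi'(a_t|\hat s_t)/\pi(a_t|\hat s_t)$ be the square-integrable action ratio of a policy $\pi'\ll\pi$. Every critic satisfies
$$\big|\langle\rho-1,\hat A-A\rangle\big|\le\sqrt q\,\|e\|\,\|\rho-1\| .$$

The proof is in Appendix A.5. The exact surrogate has size at most $\sqrt{MV}\|\rho-1\|$. By Proposition 2, the bias is at most $\frac12\sqrt{q\lambda}$ times this scale for the fitted Markov critic, and $(q\sqrt\lambda)^{1/2}$ times it for the fitted recurrent critic.

**A penalty without bias.** The true value descends in conditional mean, since $\mathbb E[\Delta V_t|\mathcal F_t]=-\mathbb E[D_t|\mathcal F_t]\le0$. Replacing $(\Delta y_t)_+^2$ in (1) by $(\mathbb E[\Delta y_t|\mathcal F_t])_+^2$ therefore makes $V$ the unique minimizer for every $w$. The identity $x_+^2=\max_{\nu\ge0}(2\nu x-\nu^2)$ lets an auxiliary network handle the conditional expectation, as Dai et al. (2018) do for Bellman errors.

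## 6 Conclusion

The monotonic-descent trick is conservative for the mean of the maximum cost and can be optimistic for its variance. We determined the worst case of the second effect up to an absolute constant and gave a certificate that accounts for it.

The results concern the population optimum of (1) over the full critic classes and the estimator (4). They do not model network approximation, finite samples or target sub-sampling. The constants in the lower bounds are not optimized, and we make no claim about the size of the effect on any particular benchmark.

## Appendix A. Additional Proofs

Wherever $u_t>0$, we have $\delta_t=D_t+u_t\ge u_t$. Hence
$$\langle u,\delta\rangle\ge\|u\|^2.\tag{7}$$

### A.1 Proof of Proposition 1

(i) Equation (3) at $t=0$ reads $y_0=V_0+\lambda\,\mathbb E[u_0|\hat s_0]$, and $u_0\ge0$.

(ii) The positive-probability histories with $t<\tau$ form a subtree containing the root. Let $h=h^\tau$ vanish outside this subtree and satisfy
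$$\mathbb E\Big[\sum_{t<\tau}h_t\phi_t+\lambda\sum_{t+1<\tau}\Delta h_t\,\Delta\phi_t\Big]=\phi_0\quad\text{for all adapted }\phi .\tag{8}$$
The left side is an inner product on functions on the subtree, so $h$ exists and is unique. Three choices of $\phi$ give its properties.

- Taking $\phi=1$ gives $\mathbb E\sum_th_t=1$.
- With $\phi=\min\{h,0\}$, the left side is at least $\|\phi\|^2$ and the right side is nonpositive. So $h\ge0$.
- Let $\phi$ be the indicator of a non-root node of the subtree together with its descendants. The first sum is nonnegative, so $\Delta h\le0$ on the edge entering that node.

Thus $\Delta h\le0$ on every edge, including those leaving the subtree. On internal edges $u_t\ge\Delta y_t$, and on leaving edges $u_t\ge0$. By (2) and (8),
$$\langle h,Y\rangle=\langle h,V\rangle=\langle h,y\rangle+\lambda\langle u,\Delta h\rangle\le\langle h,y\rangle+\lambda\,\mathbb E\sum_{t+1<\tau}\Delta h_t\,\Delta y_t=y_0 .$$
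Equality holds when $\tau$ is the first $t\ge1$ with $u_{t-1}=0$.

Finally, taking $\phi=h$ gives $\lambda\,\mathbb E\sum_{t+1<\tau}(\Delta h_t)^2\le h_0\le1$. As $\lambda\to\infty$, $h$ therefore tends to the constant $1/\mathbb E\tau$ on the subtree. There are finitely many stopping times, so the limit formula follows. ∎

### A.2 Proof of Proposition 2

Take $\phi=e$ in (2). Since $\Delta e=A-\delta$, inequality (7) gives
$$\|e\|^2=\lambda\langle u,A-\delta\rangle\le\lambda\|u\|\big(\sqrt{MV}-\|u\|\big)\le\tfrac\lambda4MV .$$

For the recurrent class, we compare with a critic that absorbs news gradually. Let $c>0$ solve $c(1+c)=\lambda$, and put
$$\theta=\frac c{1+c},\qquad X_t=\sum_{r\le t}\theta^{t-r}A_r .$$
Define $\tilde y=V-\tilde e$, where $\tilde e_0=0$ and $\tilde e_{t+1}=\theta X_t$ for $t\le H-2$. For these $t$ we have $X_t=\tilde e_t+A_t$, and so
$$\Delta\tilde y_t=A_t-D_t-\Delta\tilde e_t\le(1-\theta)X_t .$$
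Orthogonality of the $A_t$ gives $\|X\|^2\le MV/(1-\theta^2)$. By optimality of $y$,
$$\|e\|^2\le\frac{\theta^2+\lambda(1-\theta)^2}{1-\theta^2}MV=\frac{c^2+\lambda}{1+2c}MV=c\,MV\le\sqrt\lambda\,MV.\qquad∎$$

### A.3 Proof of Proposition 3

Fix cut points $0=t_0<\dots<t_J=H$. Let $\delta^{(j)}$ and $A^{(j)}$ be the sums of $\delta_t$ and $A_t$ over $t_j\le t<t_{j+1}$. Then
$$\delta^{(j)}+e_{t_{j+1}}=A^{(j)}+e_{t_j},$$
and the two terms on the right are orthogonal. Square, take expectations and sum over $j$. The squared errors telescope, leaving
$$\mathbb E\sum_j(\delta^{(j)})^2+2\,\mathbb E\sum_j\delta^{(j)}e_{t_{j+1}}=MV+\mathbb Ee_0^2 .$$

Now make each of $1,\dots,H-1$ a cut point with probability $q$, independently of one another and of the episode. Steps $r$ and $t$ share a block with probability $\beta^{|r-t|}$, so the first term averages to $\widehat{MV}$. The average of $\mathbb E\sum_je_{t_{j+1}}^2$ is at most $q\|e\|^2$. Cauchy–Schwarz gives the first inequality.

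For the second, $\delta_t=\hat A_t-\beta\hat A_{t+1}$ implies $\mathcal D-y_0=\hat A_0+q\sum_{t\ge1}\hat A_t$. By Cauchy–Schwarz,
$$MV\le\mathbb E(\mathcal D-y_0)^2\le\Big(1+\frac{q^2(H-1)}{1-\beta^2}\Big)\widehat{MV}\le(1+qH)\widehat{MV}.\qquad∎$$

### A.4 Proof of Proposition 4

Define
$$\phi_t=\mathbb E[\hat A_t\mid\mathcal F_t],\qquad\xi_t=\delta_t+\beta\phi_{t+1}-\phi_t .\tag{9}$$
If $y$ is a Markov critic, so is $\phi$, by the Markov property. The $\xi_t$ are martingale differences, and
$$\hat A_t=\phi_t+\sum_{r\ge t}\beta^{r-t}\xi_r\tag{10}$$
is an orthogonal decomposition. Substituting it into (4) gives
$$\widehat{MV}=\|\xi\|^2+\mathbb E\phi_0^2+(1-\beta^2)\sum_{t\ge1}\mathbb E\phi_t^2\ge\|\xi\|^2+q\|\phi\|^2 .$$
In particular, $\|\xi\|+q\|\phi\|\le(2\widehat{MV})^{1/2}$ and $\|\phi\|\le(\widehat{MV}/q)^{1/2}$.

Write $\delta_t=\xi_t+q\phi_{t+1}-\Delta\phi_t$. By (7) and (2),
$$\|u\|^2\le\|u\|\big(\|\xi\|+q\|\phi\|\big)-\frac{\langle e,\phi\rangle}{\lambda}\le\frac{\|u\|^2}2+\widehat{MV}+\frac{\|e\|\sqrt{\widehat{MV}}}{\lambda\sqrt q}.$$
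Rearranging proves the claim. ∎

### A.5 Proof of Proposition 6

Use (9). The variable $\rho_t-1$ is $\mathcal F_{t+1}$-measurable and has conditional mean zero given $\mathcal F_t$. So (10) gives $\langle\rho-1,\hat A\rangle=\langle\rho-1,\xi\rangle$.

Put $g=e-\beta\phi=qe+\beta(e-\phi)$. Then $A_t-\xi_t=g_{t+1}-(e_t-\phi_t)$, and this is a martingale difference. By orthogonality and then convexity,
$$\|A-\xi\|^2\le\|g\|^2-\|e-\phi\|^2\le q\|e\|^2 .$$
Cauchy–Schwarz completes the proof. ∎

## Appendix B. Hard Instances

The quadratic form $Q(f)=\sum_{r,t}\beta^{|r-t|}f_rf_t$ is positive semidefinite by the pathwise identity behind (4). Its entries lie in $[0,1]$ and its row sums are at most $2/q$. Hence
$$Q(f)\le\frac2q\sum_tf_t^2\qquad\text{and}\qquad Q(f)\le\Big(\sum_t|f_t|\Big)^2.\tag{11}$$

### B.1 Proof of Proposition 5(i)

Step $0$ has no cost. With probability $1-\varepsilon$, the chain then enters a cost-free absorbing state. With probability $\varepsilon$, it follows a deterministic ramp with cost $t/L$ at steps $t=1,\dots,L$ and no cost afterwards. Thus $MV=\varepsilon(1-\varepsilon)$.

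Clipping a critic to $[0,1]$, and then setting it to zero wherever $V=0$, increases neither term of the loss. By uniqueness, the fitted critic already has these two properties.

Consider the values along the ramp. We have $u_L=0$, and (3) reads $e_t=\lambda(u_{t-1}-u_t)$ for $1\le t\le L$. Summing gives $u_t\le L/\lambda\le1/L$ for $0\le t\le L$.

For $1\le t\le L$, it follows that $\delta_t\le D_t+u_t\le2/L$. We also have $\delta_t\ge0$. This is clear if $u_t>0$. If $u_t=0$, then $e_t\ge0\ge e_{t+1}$, and $\delta_t=e_t-e_{t+1}$ because $A_t=0$.

At the root, $y_0=\varepsilon+\lambda\varepsilon u_0\le\varepsilon(1+L)$. So $|\delta_0|\le2/L$ on the ramp when $\varepsilon$ is small. Off the ramp, the only nonzero error is $\delta_0=-y_0$. By (11),
$$\widehat{MV}\le\varepsilon^2(1+L)^2+\frac{16\varepsilon}{qL}.$$
Letting $\varepsilon\to0$ gives $\kappa_{\rm R}\ge qL/16$. ∎

### B.2 Proof of Proposition 5(ii)

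We construct a chain whose fitted critic can be written down exactly, because the transitions on which it rises form a matching.

**The chain.** The states are $(t,m,z)$ with $0\le m\le t<T$ and $z\in\{0,1\}$. Initially $m_0=0$ and $z_0$ is uniform. The counter follows $m_{t+1}=m_t+z_t$. The mode $z$ flips at step $t$ with probability $1/(t+3)$, independently of the past.

The cost is $C_t=15(t+1)+m_t+z_t$. Thus $M_t=15t+m_t$ is a function of the state, and $D_t=15+z_t$. After step $T-1$ the chain is absorbed at zero cost. Since $t$ is part of the state until absorption, the critic below needs no separate clock.

Induction on $t$ gives
$$\Pr(m_t=m,z_t=1)=\frac{m+1}{(t+1)(t+2)},\qquad\Pr(m_t=m,z_t=0)=\frac{t+1-m}{(t+1)(t+2)} .$$
So $m_T=\mathcal D-15T$ is uniform on $\{0,\dots,T\}$. Given the state $(t+1,m,1)$, the previous state was $(t,m,0)$ with probability
$$B(t,m)=\frac{t+1-m}{(t+1)(m+1)} .$$

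The value function is
$$V_t(z)=\tfrac{31}2(T-t)+\ell_t\big(z-\tfrac12\big),\qquad\ell_t=\frac{(t+2)(T-t)}{T+1},$$
because $\ell_T=0$ and $\ell_t=1+\frac{t+1}{t+3}\ell_{t+1}$. Hence $VM=\ell_0^2/4\le1$, and $MV\ge T(T+2)/12-1\ge T^2/12$.

**The candidate critic.** For $0\le t<T$, put
$$\bar\ell_t=\frac{\ell_t+\ell_{t+1}}2,\qquad G_t=\big(V_{t+1}(1)-V_t(0)\big)_+=\big(\bar\ell_t-\tfrac{31}2\big)_+,\qquad R_t=\bar\ell_t-G_t\in\big[0,\tfrac{31}2\big].$$
We have $|\ell_{t+1}-\ell_t|\le1$ and $\ell_t\le\min\{t+2,T-t\}$. Therefore
$$|G_{t+1}-G_t|\le1,\qquad G_t\le\min\{t+3,\lambda\},\qquad G_0=G_{T-2}=G_{T-1}=0 .$$

For $0\le m\le t+1$, define the following functions of $(t,m)$:
$$\frac1p=\frac1{t+3}+B,\qquad v=\frac{G_t}{1+\lambda/p},\qquad a=\frac{\lambda v}{t+3},\qquad b=\lambda vB .\tag{12}$$
Then $a+b+v=G_t$. With $b(-1,0)=0$, set
$$y_t(m,0)=V_t(0)+a(t,m),\qquad y_t(m,1)=V_t(1)-b(t-1,m),$$
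and let $y=0$ after absorption. Note that $y_0=V_0$ and $y_{T-1}=V_{T-1}$.

**Slow variation.** With $j=m+1$,
$$\frac jp=\frac j{t+3}+\frac{t+2-j}{t+1}\in\Big[\frac{t+2}{t+3},\frac{t+2}{t+1}\Big].$$
So $|p-(m+1)|\le1$ and $p\le t+3$. The function $\varphi(p)=\lambda p/(\lambda+p)$ is $1$-Lipschitz and at most $\min\{p,\lambda\}$, and
$$a=\frac{G_t}{t+3}\varphi(p),\qquad v=\frac{G_t}\lambda\varphi(p).$$
Pass from $(t,m)$ to $(t+1,m)$ or $(t+1,m+1)$. Then $\varphi(p)$ changes by at most $3$, and $G_t/(t+3)$ changes by at most $2/(t+3)$. So $a$ changes by at most $5$ and $v$ by at most $4$. Hence $b=G_t-a-v$ changes by at most $10$. This last bound also holds from $t=-1$, since $b(0,\cdot)=0$.

**Optimality.** Consider a transition from $(t,m,z)$ with $t\le T-2$. In the table, $\pm x$ denotes a term of absolute value at most $x$.

| Modes | $\Delta y_t$ |
|---|---|
| $0\to0$ | $-\frac{31}2\pm\frac{11}2$ |
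| $1\to1$ | $-\frac{31}2\pm\frac{21}2$ |
| $1\to0$ | $-\frac{31}2-R_t-v(t,m+1)\pm15$ |
| $0\to1$ | $-\frac{31}2+R_t+v(t,m)$ |

The first two rows follow from slow variation. In the third row,
$$\Delta y_t=-\tfrac{31}2-\bar\ell_t+a(t+1,m+1)+b(t-1,m),$$
and we compare both $a$ and $b$ with their values at $(t,m+1)$. The fourth row follows from $a+b+v=G_t$.

The first three rows are negative, and so is the step into absorption. The fourth row equals $v(t,m)$ when $G_t>0$. When $G_t=0$, it is nonpositive and $v(t,m)=0$. Therefore $u_t=v(t,m)$ on the transition $(t,m,0)\to(t+1,m,1)$, and $u_t=0$ on all others.

Condition (3) now requires $e=-\lambda v/(t+3)$ at $(t,m,0)$ and $e=\lambda vB$ at $(t+1,m,1)$. These are the definitions in (12). At $(0,0,1)$ and after absorption, both sides of (3) vanish. So $y$ is the fitted Markov critic.

**The variance estimate.** We have $\delta_t=15+z_t+\Delta y_t$ and $v\le(t+3)^2/\lambda$. The table gives
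$$|\delta_t|\le30+J_t\quad(t\le T-2),\qquad J_t=\frac{(t+3)^2}\lambda\mathbf 1\{z_{t+1}\ne z_t\},$$
and $\delta_t=0$ for $t\ge T-1$.

The $J_t$ are independent. Their sum has mean at most $T^2/\lambda$ and variance at most $(T-1)(T+1)^3/\lambda^2\le3T^4/\lambda^2$. Since $Q$ has nonnegative entries and $Q(f+g)\le2Q(f)+2Q(g)$, the two bounds in (11) yield
$$\widehat{MV}\le2\cdot\frac2q\cdot900\,T+2\,\mathbb E\Big(\sum_tJ_t\Big)^2\le\frac{3600\,T}q+\frac{8\,T^4}{\lambda^2}.\qquad∎$$
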